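\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\underline{\em Step #1.}}
\newcommand{\join}{\mathit{Join}}
\newcommand{\out}{\mathrm{OUT}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Lcec}{L_{\mathrm{cec}}}
\newcommand{\Lbot}{L_{\mathrm{bot}}}
\newcommand{\Lplan}{L_{\mathrm{plan}}}
\newcommand{\Csize}{\mathcal{C}_{\mathrm{size}}}
\newcommand{\Cout}{\mathcal{C}_{\mathrm{out}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}

\title{Sharper Loads for Parallel Acyclic Joins:\\ Relation Sizes and Output Size}
\author{Claude}
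\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building on an algorithm of Hu, Tao (ICDT'22) bounded the load of an acyclic join in the massively parallel computation (MPC) model by a function of the relation sizes. The bound is optimal for equal sizes, but can be polynomially too large otherwise. We give two constant-round algorithms for constant-size queries with $m$ tuples on $p\le m^{1-\epsilon}$ machines. The following statements hold up to polylogarithmic factors. The first algorithm, which is randomized, handles every acyclic join. Its load never exceeds Tao's bound, and it is worst-case optimal for the given relation sizes whenever each relation has at least $p\,m^{1-\gamma}$ tuples, where $\gamma>0$ depends only on the hypergraph. The second algorithm handles $\beta$-acyclic joins, and is worst-case optimal for every combination of relation sizes and output size. The lower bounds allow arbitrary message encodings.
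\end{abstract}

\noindent{\bf Keywords:} Acyclic Joins, MPC Model, Output-Sensitive Algorithms, Lower Bounds.

\section{Introduction}

The parallel complexity of an acyclic join is known when the input is described by a single number, its total size. A database system knows more. It keeps the size of each relation, and for an acyclic join it can cheaply count the results before producing them. These statistics can reduce the necessary communication by polynomial factors, and one would like to know by exactly how much.

The main theorem of Tao \cite{t22} gives an upper bound in terms of the individual relation sizes. This paper replaces it with smaller bounds and proves matching lower bounds, up to polylogarithmic factors, in two settings. One covers all acyclic joins whose relations are not too small. The other covers all $\beta$-acyclic joins, whatever their relation sizes and output size.

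\subsection{Problem Definition}

\noindent{\bf Joins.} A query $Q$ has a hypergraph $G=(V,E)$ of constant size and, for each hyperedge $e\in E$, a set $R(e)$ of tuples over the attributes in $e$. Its result $\join(Q)$ consists of the tuples $u$ over $V$ whose projection $u[e]$ lies in $R(e)$ for all $e$. We write
\[
N_e=|R(e)|\ge 1,\qquad m=\sum_{e\in E}N_e,\qquad \out=|\join(Q)|.
\]
For a set $J$ of tuples, $\pi_XJ=\{u[X]\mid u\in J\}$.

A {\em hyperedge tree} is a tree with node set $E$ in which the nodes containing any given attribute are connected. We call its edges {\em links}. $G$ is {\em acyclic} if it has such a tree, and {\em clean} if no hyperedge is contained in another. $G$ is {\em $\beta$-acyclic} if every subset of $E$ is acyclic. Equivalently \cite{f83}, $G$ has no {\em $\beta$-cycle}: a cyclic sequence $e_1,A_1,\dots,e_k,A_k$ of $k\ge3$ distinct hyperedges and attributes in which $A_i$ belongs to $e_i$, to $e_{i+1}$, and to no other $e_j$. All Berge-acyclic joins (such as lines, stars and snowflakes) and all hierarchical joins are $\beta$-acyclic.

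\head{Computation Model.} There are $p$ machines, where $2\le p\le m^{1-\epsilon}$ for a constant $\epsilon>0$. Each starts with $\Theta(m/p)$ tuples. In a round, the machines compute locally for free and then exchange messages. At the end, the union of the tuples they report must be $\join(Q)$. The {\em load} is the largest number of words that a machine receives in a round. A word has $\Theta(\log m)$ bits, and a value takes $O(1)$ words.

\head{Optimality.} Let $\Csize(Q)$ be the class of queries with hypergraph $G$ that have at most $N_e$ tuples in the relation of each $e$. Let $\Cout(Q)$ consist of those members that have at most $\out$ results. For either class $\mathcal C$, define $\opt(\mathcal C)$ as the least $b$ for which some algorithm has the following property. On every query in $\mathcal C$, with probability at least $2/3$, the answer is correct and no machine sees more than $b$ words in total, its initial storage included. The algorithm may be tailored to $\mathcal C$, may encode messages arbitrarily, and may use up to $m$ rounds. Note that $\opt(\mathcal C)=\Omega(m/p)$. A constant-round algorithm with load $L$ on $\mathcal C$ shows $\opt(\mathcal C)=O(m/p+L)$.

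\head{Math Conventions.} Logarithms are binary, and $[n]=\{1,\dots,n\}$. Constants may depend on $G$ and $\epsilon$. The notations $\tO$ and $\tOm$ hide factors $\log^{O(1)}m$. For a vector $s$ indexed by attributes, $s(X)=\sum_{A\in X}s_A$. For a vector $w$ indexed by hyperedges, $w[A]=\sum_{e\ni A}w_e$ and $|w|=\sum_e w_e$.

\subsection{Previous Results}

\noindent{\bf Total Input Size.} Let $\rho$ be the fractional edge covering number of $G$. Koutris, Beame and Suciu \cite{kbs16} derived a lower bound of $\Omega(m/p^{1/\rho})$ from the AGM bound \cite{agm13}, and Hu \cite{h21} matched it on acyclic joins. The recent $\kappa$-Join algorithm of Frisk, Fan and Koutris \cite{ffk26} has load $\tO(m/p^{1/\kappa})$ on arbitrary joins with sufficiently large inputs. Their parameter $\kappa$ equals $\rho$ on acyclic hypergraphs.

\head{Relation Sizes.} Tao's theorem \cite{t22} (see also Hu and Tao \cite{ht24}) is as follows. Let $G$ be clean, and root a hyperedge tree at a leaf. The {\em summit} of an attribute is the highest node containing it. Scan the nodes bottom-up, and select a node if it is the summit of an attribute that no selected node contains. The selected nodes, which include the root, form the {\em canonical edge cover} $F$. The {\em signature path} of $f\in F$ starts at $f$ and goes up, stopping just before the next node of $F$. The load is $O(\Lcec)$, where
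\[
\Lcec=\max\ (N_{e_1}\cdots N_{e_k}/p)^{1/k}
\]
and the maximum is over all $k\ge1$ and all $e_1,\dots,e_k$ taken from $k$ different signature paths. In the related external memory model, Hu and Yi \cite{hy16} obtained optimal algorithms for several families of acyclic joins.

\head{Output Size.} Hu and Yi \cite{hy19} gave an instance-optimal algorithm for r-hierarchical joins. For all acyclic joins they achieved load $O(m/p+\sqrt{m\cdot\out}/p)$. They showed that this is essentially tight for the remaining acyclic joins when $\out=O(pm)$, and settled the line join of three relations for all $\out$. For more complex joins they left the intermediate output sizes open.

\subsection{Our Contributions}

\noindent{\bf Bottlenecks.} A {\em bottleneck} of $G$ is a triple $(S,K,w)$, where $S\subseteq V$, $\emptyset\ne K\subseteq E$, and $w\ge0$ is a vector on $E$ that vanishes outside $K$, such that:
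\begin{itemize}
\item[(B1)] if $e\in K$, then $e\cap S\ne\emptyset$, and every $f\in E$ with $f\cap S\supseteq e\cap S$ satisfies $f\cap S=e\cap S$ and $f\in K$;
\item[(B2)] $w[A]\le1$ for every $A\in S$.
\end{itemize}
A vector $s\ge0$ on $V$ {\em fits} the bottleneck if $s(V)=\log p$, and $s_A=0$ whenever $w[A]<1$. Define
\begin{equation}\label{eq:lbot}
\Lbot=\max_{(S,K,w)}\ \max_{s\text{ fits}}\ \min_{e\in K}\ N_e/2^{s(e)} .
\end{equation}

Our first algorithm answers {\em every acyclic join} with load $\tO(m/p+\Lbot)$, with high probability (Theorem~\ref{thm:up1}). For clean $G$ we have $m/p+\Lbot=O(\Lcec)$, whichever tree and root are used for $\Lcec$ (Lemma~\ref{lem:compare}). If every $N_e$ is at least $p\,m^{1-\gamma}$, for a constant $\gamma>0$ determined by $G$, the load is $\tO(\opt(\Csize(Q)))$ (Theorem~\ref{thm:low1}). The condition holds, for instance, when the sizes differ by at most a fixed power of $p$ and $m$ exceeds a large enough power of $p$.

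\begin{example}
Fix $k\ge3$. Take the hyperedges $e_0=\{A_1,\dots,A_k\}$, $g_i=(e_0\setminus\{A_i\})\cup\{A_i'\}$ and $f_i=\{A'_i,A''_i\}$ for $i\in[k]$. This hypergraph is acyclic but not $\beta$-acyclic. Give each $g_i$ size $N$ and every other hyperedge size $N/p$. The hyperedge tree is unique. With root $f_1$, the signature paths are $\{f_1\}$, $\{e_0,g_1\}$, and $\{f_i,g_i\}$ for $i\ge2$. The other roots are symmetric, so $\Lcec\ge N/p^{1/k}$.

In contrast, $\Lbot\le N/\sqrt p$. A bottleneck with $K\not\subseteq\{g_1,\dots,g_k\}$ contributes at most $N/p$. Otherwise (B1) forces some $A_j$ into $S$. Then (B2) gives $\sum_{i\ne j}w_{g_i}\le1$ and $w_{g_j}\le1$. Since $\sum_e w_es(e)\ge\log p$, some $e\in K$ has $s(e)\ge\frac12\log p$. \qed
\end{example}

\noindent{\bf Profiles and Plans.} For $\beta$-acyclic $G$, Section~\ref{sec:plans} defines a max-min quantity $\Lplan$ from $G$, $p$, the $N_e$ and $\out$. Our second algorithm has load $\tO(m/p+\Lplan)$ (Theorem~\ref{thm:up2}), and this is $\tO(\opt(\Cout(Q)))$ {\em with no condition on the sizes} (Theorem~\ref{thm:low2}). Up to polylogarithmic factors, this answers the question of \cite{hy19} for $\beta$-acyclic joins, and does so for every vector of relation sizes.

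\begin{example}\label{ex:star}
The {\em $k$-star} has hyperedges $e_0=\{A_1,\dots,A_k\}$ and $e_i=\{A_i,A_i'\}$ for $i\in[k]$, where $k\ge2$. Let all relations have size $N\ge p^k$, and let $\out=yN$ with $1\le y\le p^{k-1}$. Lemma~\ref{lem:star} shows that
\begin{equation}\label{eq:star}
\Lplan=\max_{j\in[k]}\ \min\{N/p^{1/j},\ Ny^{1/j}/p\}.
\end{equation}
The optimal load thus alternates between growing and staying flat as $\out$ increases. For $k=3$ and $y=p^{3/2}$ it is $N/\sqrt p$, while the best of the earlier bounds above is $N/p^{1/3}$. \qed
\end{example}

\noindent{\bf Techniques.} The first algorithm starts from known ingredients. These are HyperCube hashing \cite{au11,bks17}, partitioning by degrees \cite{jr16,ffk26}, and two ideas from $\kappa$-Join \cite{ffk26}: keeping the shares consistent with the degrees, and controlling a relation through another one that contains its light attributes. The maximality in (B1) also appears in the definition of $\kappa$. The new step is to choose the shares as an equilibrium of a game. The opponent's strategy is then a bottleneck, and acyclicity turns a bottleneck into a hard instance.

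The second algorithm splits the result into pieces whose degrees are bounded by those of a random query. We show that whatever one machine can produce on the random query is described by a {\em plan}, and that every plan can be executed on the real piece. Random hard instances were used for specific joins in \cite{hy19,h21}. The general correspondence with plans is what we add.

\head{Scope.} Our bounds carry polylogarithmic factors, whereas Tao's does not. As the bounds can be evaluated in advance, one can run the better algorithm and so never exceed $O(\Lcec)$. For acyclic joins that are not $\beta$-acyclic, we claim optimality neither for smaller relations nor with respect to $\out$.

\section{Bottlenecks and Plans for Acyclic Hypergraphs}

This section develops the combinatorics. The lemmas here and in Section~\ref{sec:alg} are proved in the appendix.

\subsection{Properties of Bottlenecks}

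\begin{lemma}\label{lem:balance}
For every acyclic $G$ there is a $\gamma\in(0,1)$ with the following property. Each bottleneck $(S,K,w)$ has a vector $b\ge0$, vanishing outside $S$, such that $b(e)=1$ for $e\in K$ and $b(e)\le1-\gamma$ for $e\in E\setminus K$.
\end{lemma}

If $s$ fits the bottleneck and $t\ge0$, then the vector $a=s+tb$ satisfies
\begin{equation}\label{eq:dual}
\sum_{A\in V}\min\{1,w[A]\}\,a_A=s(V)+t\sum_{A\in S}w[A]\,b_A=\log p+t|w|.
\end{equation}
This identity underlies both our first lower bound and the comparison with Tao's bound.

\begin{lemma}\label{lem:compare}
If $G$ is acyclic and clean, then $\Lbot\le\Lcec$ and $m/p=O(\Lcec)$ for every hyperedge tree rooted at a leaf.
\end{lemma}

\subsection{($\beta$-Acyclic $G$) Profiles, Plans, and Bags}\label{sec:plans}

Let $\I$ consist of $\emptyset$ and all intersections of one or more hyperedges. The following fact is classical.

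\begin{lemma}\label{lem:closure}
If $G$ is $\beta$-acyclic, so is $\I$.
\end{lemma}

\noindent{\bf Ideals.} For $X\in\I$, let $\dn X=\{Y\in\I\mid Y\subseteq X\}$. An {\em ideal} is a nonempty union of such sets. We call $X\ne\emptyset$ {\em spanned} if it is the union of its proper subsets in $\I$.

Let $H$ be a positive function on $\I$ with $H(\emptyset)=1$. There are unique factors $\hat H(Y)$ with $H(X)=\prod_{Y\in\dn X}\hat H(Y)$ for all $X$. For any $D\subseteq\I$, define
\[
H[D]=\prod_{Y\in D}\hat H(Y).
\]
Suppose that $D=\dn X_1\cup\dots\cup\dn X_k$. Take a hyperedge tree on $X_1,\dots,X_k$ with any root. Let $S_i$ be the intersection of $X_i$ with its parent, or $\emptyset$ if $X_i$ is the root. Then
\begin{equation}\label{eq:tree}
H[D]=\prod_{i=1}^k H(X_i)/H(S_i).
\end{equation}
Indeed, the nodes containing a nonempty $Y\in D$ form a subtree, so $\hat H(Y)$ occurs once more in the numerator than in the denominator. One should think of $H(X)$ as the size of a relation over $X$, and of $H[D]$ as the size of the join over $D$ when degrees are uniform.

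\head{Profiles.} A {\em size function} is a function $H$ on $\I$ with $H(\emptyset)=1$ and $H(Y)\le H(X)$ whenever $Y\subseteq X$. By \eqref{eq:tree}, it satisfies $H[D]\ge1$ for every ideal $D$. Assume $\out\ge1$. A {\em profile} is a size function with
\begin{equation}\label{eq:profile}
H(e)\le N_e\ \ (e\in E),\qquad H[\I]\le\out,\qquad \hat H(X)\le1\ \ (X\text{ spanned}).
\end{equation}

\head{Plans.} Let $M$ be a size function. An ideal $D$ is {\em $M$-closed} if $Y\in D$, $Y\subseteq X\in\I$ and $M(X)=M(Y)$ together imply $X\in D$. We call $M$ a {\em plan} for $H$ if
\begin{equation}\label{eq:plan}
H[D]\le p\cdot M[D]\qquad\text{for every $M$-closed ideal }D .
\end{equation}
Informally, $M(X)$ is the number of tuples over $X$ on one machine. An equality $M(X)=M(Y)$ says that $Y$ determines $X$ on that machine. Define
\[
\lambda(H)=\inf_{M\text{ a plan for }H}\ \max_{X\in\I}M(X),\qquad \Lplan=\sup_{H\text{ a profile}}\lambda(H).
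\]
A profile is a plan for itself, so $1\le\lambda(H)\le m$. If $\out=0$, set $\Lplan=0$. Once it is fixed which values of $M$ coincide, all these constraints are linear in $\log H$ and $\log M$.

\begin{lemma}\label{lem:star}
Equation \eqref{eq:star} holds under the assumptions of Example~\ref{ex:star}.
\end{lemma}

\noindent{\bf Bags.} The {\em bag} $B(X)$ is the smallest $M$-closed ideal containing $X$. The $M$-closed ideals are exactly the nonempty unions of bags.

\begin{lemma}[Bag Lemma]\label{lem:bag}
Let $G$ be $\beta$-acyclic and $M$ a size function. Then (i) the bags form a $\beta$-acyclic hypergraph on the vertex set $\I$; (ii) the intersection of two bags is a bag; and (iii) $M[B(X)]=M(X)$ for all $X\in\I$.
\end{lemma}

The {\em attributes} of an ideal are those of its members. An ideal has attribute $A$ exactly when it contains the smallest member of $\I$ that has $A$. Hence, a hyperedge tree on a set of bags is also a hyperedge tree on their attribute sets, and the common attributes of two ideals are those of their intersection.

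\section{Two MPC Algorithms}\label{sec:alg}

We use the following deterministic constant-round primitives \cite{hyt19,hy19}. On $n$ tuples, sorting, aggregation by key, numbering within groups, and semi-joins take load $O((m+n)/p)$. In an acyclic join, the same load therefore suffices to remove the {\em dangling} tuples (those in no result) and to count the results extending each tuple. An acyclic join with $n$ input tuples and $n'$ results can be materialized with load $O((m+n+n')/p)$ by Yannakakis's algorithm \cite{y81}.

Both algorithms divide the result among $\tO(1)$ {\em configurations}. All configurations run at the same time on all $p$ machines, so it suffices to bound the load of one.

\subsection{Solving an Acyclic Join}\label{sec:alg1}

Set $\ell=2+\lceil\log\max\{1,\Lbot\}\rceil$.

\step{1} For $t\in R(e)$ and $X\subseteq e$, count the tuples of $R(e)$ that agree with $t$ on $X$, and round the count down to a power of two, $\phi_e(X)$. Partition $R(e)$ by the vector $(\phi_e(X))_{X\subseteq e}$. A configuration picks one nonempty part $R^*(e)$ from each relation.

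Fix a configuration, and put $h_e(X)=\log(\phi_e(\emptyset)/\phi_e(X))$. Then $h_e(\emptyset)=0$ and $0\le h_e(X)\le\log N_e$. Comparing the counts shows that, for $Y\subseteq X\subseteq e$,
\begin{equation}\label{eq:deg1}
\text{each tuple over $Y$ has at most $2^{1+h_e(X)-h_e(Y)}$ extensions in }\pi_XR^*(e).
\end{equation}

\step{2} Let $\Sigma$ be the polytope of vectors $s\ge0$ with $s(X)\le h_e(X)$ for all $X\subseteq e\in E$. For $s\in\Sigma$, define the {\em slack} of attribute $A$ as
\[
r_A=\min\{h_e(X)-s(X)\mid A\in X\subseteq e\in E\}.
\]
With $\delta=1/(|V|\lceil\log m\rceil)$, so that $\delta\,r(e)\le1$, define
\begin{equation}\label{eq:omega}
\omega_e(s)=\min\Big\{r(e),\ \min_{f\in E}\big(h_f(f)-s(f)+r(e\setminus f)\big)\Big\}+\delta\,r(e).
\end{equation}
The first term will bound the logarithm of the number of $e$-tuples that a machine needs. The second term breaks ties.

Consider a game with two players. One picks $s\in\Sigma$ to maximize $\sum_A s_A(w[A]-1)$. The other picks $w\in[0,2]^E$ to maximize $\sum_e w_e(\omega_e(s)-\ell)$. The strategy sets are nonempty, compact and convex, and each payoff is continuous and is linear in the player's own strategy. Every such game has a pure equilibrium \cite{d52}. The equilibrium conditions form a finite union of linear systems, so all machines can compute the same equilibrium $(s,w)$ locally.

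\step{3} For each attribute $A$, give each of its values an independent uniform label in $[p_A]$, where $p_A=\lfloor2^{s_A}\rfloor$. A {\em cell} $c$ is a choice of one label per attribute. Let $J_c$ be the set of results of the configuration that carry these labels. We will show that there are at most $p$ cells. Assign each to its own machine.

\step{4} Compute the tables $\{(c,t)\mid t\in\pi_eJ_c\}$ for all $e$ as follows. Start from the relations $R^*(e)$ with dangling tuples removed, and introduce the labels one attribute at a time. To introduce $A$, root a hyperedge tree at a node containing $A$, and append the label of $A$ to every row of that node's table. Then proceed top-down. Join the table of each child with the duplicate-free projection of its parent's new table onto the labels and the shared attributes.

\step{5} Send each row $(c,t)$ to the machine of $c$, which joins the tuples it receives.

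\subsection{Solving a $\beta$-Acyclic Join}\label{sec:alg2}

\step{1} Remove the dangling tuples, and stop if none remain. Compute $\out$ and $R(X)=\pi_X\join(Q)$ for every $X\in\I$; the relation $R(\emptyset)$ holds the empty tuple. Then compute the following weights.

\begin{lemma}[Weight Lemma]\label{lem:weight}
For a $\beta$-acyclic query with $\out\ge1$, one can compute, in $O(1)$ rounds with load $O(m/p)$, positive functions $\mu_X$ on $R(X)$ for $X\in\I$, with $\mu_\emptyset=1$, such that:
\begin{itemize}
\item[(i)] for $Y\subseteq X$ in $\I$ and $y\in R(Y)$, the extensions of $y$ in $R(X)$ have total weight $O(\mu_Y(y))$;
\item[(ii)] for every $u\in\join(Q)$, some profile $H$ has $H(X)=\Theta(1/\mu_X(u[X]))$ for all $X\in\I$.
\end{itemize}
\end{lemma}

\step{2} A configuration is an integer vector $\tau$ indexed by $\I$. It defines
\[
R_\tau(X)=\{x\in R(X)\mid\lfloor\log\mu_X(x)\rfloor=\tau_X\}.
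\]
For an ideal $D$, let $\join_\tau(D)$ be the join of the relations $R_\tau(X)$ with $X\in D$. The sets $\join_\tau(\I)$ partition $\join(Q)$. By part (ii) of the lemma, we need only those $\tau$ for which some profile $H$ has $H(X)=\Theta(2^{-\tau_X})$ for all $X$, and there are $\tO(1)$ of them. Fix such a $\tau$ and $H$. Choose a plan $M$ for $H$ whose values are at most $2\lambda(H)$.

\step{3} Materialize $\join_\tau(B)$ for every bag $B$ of $M$. For each $x\in\join_\tau(B)$ and each $M$-closed ideal $D\supseteq B$, compute the number $\ext_D(x)$ of extensions of $x$ in $\join_\tau(D)$. This is a counting problem on the acyclic join of the bags inside $D$. The {\em color} of $x$ is the vector $(\lfloor\log\ext_D(x)\rfloor)_D$, with the entry $-\infty$ for a zero count.

\step{4} Process the bags in increasing order of inclusion, and cut each $\join_\tau(B)$ into {\em chunks}. First, put two tuples in the same {\em group} if they have the same color and, for every bag $B'\subsetneq B$, their projections lie in the same chunk of $B'$. Then cut each group into {\em full} chunks of exactly $\lceil M[B]\rceil$ tuples and at most one smaller chunk. Thus a chunk of $B$ projects into a single chunk of each $B'\subsetneq B$.

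\step{5} A {\em cell} is a choice of one chunk per bag such that, whenever $B'\subsetneq B$, the chunk chosen for $B$ projects into the one chosen for $B'$. To list the cells, build a table for each bag $B$, with one row per chunk. The row holds the identifiers of that chunk and of the chunks it projects into. The cells are the results of joining these tables. This join is acyclic, because in a hyperedge tree on the bags, the bags containing a given bag are connected.

Distribute the cells evenly among the machines. Deliver their chunks by joining the list of cells with each $\join_\tau(B)$ on the chunk identifier. Each machine joins the chunks of each of its cells.

\section{Analysis of the Algorithms}

We prove the following two upper bounds.

\begin{theorem}\label{thm:up1}
The algorithm of Section~\ref{sec:alg1} answers every acyclic query in $O(1)$ rounds. With probability at least $1-1/m$, its load is $\tO(m/p+\Lbot)$.
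\end{theorem}

\begin{theorem}\label{thm:up2}
The algorithm of Section~\ref{sec:alg2} answers every $\beta$-acyclic query deterministically in $O(1)$ rounds with load $\tO(m/p+\Lplan)$.
\end{theorem}

\subsection{Acyclic Joins}

\noindent{\bf Number of Cells.} At the equilibrium, let $S=\{A\mid r_A>0\}$ and $K=\{e\mid\omega_e(s)=\ell\}$. The first player can increase $s_A$ if $A\in S$, and can decrease it if $s_A>0$. Neither move is profitable, so
\begin{equation}\label{eq:equil}
A\in S\ \Rightarrow\ w[A]\le1,\qquad\qquad s_A>0\ \Rightarrow\ w[A]\ge1.
\end{equation}
By \eqref{eq:omega}, $\omega_e(s)$ depends on $e$ only through $e\cap S$. It is zero if $e\cap S=\emptyset$, and it increases strictly when $e\cap S$ is replaced by a proper superset.

Suppose $\omega_e(s)>\ell$. Then the second player sets $w_e=2$, and \eqref{eq:equil} gives $e\cap S=\emptyset$. This means $\omega_e(s)=0$, a contradiction. Therefore
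\begin{equation}\label{eq:feas}
\omega_e(s)\le\ell\qquad\text{for all }e\in E.
\end{equation}
Together with the strict increase, this proves (B1). The second player sets $w_e=0$ outside $K$, and (B2) is part of \eqref{eq:equil}.

Now suppose $s(V)\ge\log p$. Then $w\ne0$ by \eqref{eq:equil}, so $(S,K,w)$ is a bottleneck. Scaling $s$ down to total $\log p$ gives a vector that fits it. For $e\in K$, taking $f=e$ in \eqref{eq:omega} yields $\ell\le\log N_e-s(e)+1$. Hence $N_e/2^{s(e)}\ge2^{\ell-1}>\Lbot$ for all $e\in K$, which contradicts \eqref{eq:lbot}. So there are at most $2^{s(V)}<p$ cells.

\head{Size of a Cell.} We use the usual analysis of HyperCube on skew-free data \cite{bks17}, in moment form. Fix a cell and a set $X\subseteq e\in E$. Let $Z$ count the tuples of $\pi_XR^*(e)$ whose labels match the cell. Expand $\mathbf E[Z^q]$ as a sum over sequences of $q$ tuples.

Given the earlier tuples of a sequence, classify the next one by the set $Y\subseteq X$ of attributes on which it repeats an earlier value. There are at most $q^{|X|}$ choices for its values on $Y$, and \eqref{eq:deg1} bounds the number of completions. Conditioned on the earlier tuples matching, each completion matches with probability at most $2^{|X|-s(X\setminus Y)}$. Since $s(Y)\le h_e(Y)$,
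\[
\mathbf E[Z^q]\le\big(O(q^{|X|})\cdot2^{h_e(X)-s(X)}\big)^q .
\]
Apply Markov's inequality with $q=\Theta(\log m)$ and take a union bound. With probability at least $1-1/m$, we get $Z=\tO(2^{h_e(X)-s(X)})$ for all configurations, cells, $e$ and $X$.

In that event, attribute $A$ takes $\tO(2^{r_A})$ values in $J_c$, and $|\pi_fJ_c|=\tO(2^{h_f(f)-s(f)})$ for all $f$. A tuple of $\pi_eJ_c$ can be specified by its individual values. It can also be specified by a tuple of $\pi_fJ_c$ and its values on $e\setminus f$. So \eqref{eq:omega} and \eqref{eq:feas} give $|\pi_eJ_c|=\tO(2^\ell)$.

\head{Load.} We claim that, after each attribute is introduced in Step 4, the table of $e$ holds exactly the pairs (labels of $u$ introduced so far, $u[e]$), where $u$ ranges over the results of the configuration. Every such pair is clearly generated.

Conversely, suppose a new row of a parent, witnessed by a result $u$, joins with an old row of a child, witnessed by $u'$. The two results agree on the old labels and on the attributes shared by the two nodes. Use $u'$ on the child's subtree and $u$ elsewhere. This gives a result with the same old labels. Its new label is that of $u$, because the new attribute occurs at the root. It therefore witnesses the generated row.

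It follows that no intermediate table is larger than the final one, which has $\tO(p\,2^\ell)$ rows. Steps 4 and 5 thus have load $\tO(m/p+2^\ell)$, and the earlier steps have load $\tO(m/p)$. The machine of $c$ reports all of $J_c$ and only true results. This proves Theorem~\ref{thm:up1}.

\subsection{$\beta$-Acyclic Joins}

\noindent{\bf Sizes of Partial Joins.} By Lemma~\ref{lem:weight}(i), for $Y\subseteq X$, each tuple of $R_\tau(Y)$ has $O(H(X)/H(Y))$ extensions in $R_\tau(X)$. Multiply these bounds along a hyperedge tree on the members of an $M$-closed ideal $D$. By \eqref{eq:tree} and \eqref{eq:plan},
\begin{equation}\label{eq:partial}
|\join_\tau(D)|=O(H[D])=O(p\cdot M[D]).
\end{equation}

\head{Number of Cells.} We show that there are $\tO(p)$ cells. Fix the color of the chunk chosen for each bag, and the set $\mathcal F$ of bags whose chunk is full. There are $\tO(1)$ ways to do so. A non-full chunk is determined by its color and the chunks of the smaller bags. By induction on inclusion, the cell is therefore determined by its chunks on $\mathcal F$. It suffices to bound the number of choices for these by $O(p)$, and we may assume $\mathcal F\ne\emptyset$.

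By Lemma~\ref{lem:bag}, $\mathcal F$ has a rooted hyperedge tree, and the two ends of each link intersect in a bag. Let $D_B$ be the union of the bags in the subtree of $B$. It is $M$-closed. For a full chunk $C$ of $B$, let $n(C)$ count the ways to choose full chunks for the proper descendants of $B$ so that, on every link, the two chunks project into the same chunk of the intersection. We claim that
\begin{equation}\label{eq:count}
n(C)=O\big(M[B]\cdot\ext_{D_B}(x)/M[D_B]\big)\qquad\text{for every }x\in C.
\end{equation}
A full chunk has at least $M[B]$ tuples, so averaging \eqref{eq:count} over $C$ gives
\begin{equation}\label{eq:avg}
n(C)=O\Big(\sum_{x\in C}\ext_{D_B}(x)/M[D_B]\Big).
\end{equation}

At a leaf, $D_B=B$ and \eqref{eq:count} is trivial. Otherwise, let $B_1,B_2,\dots$ be the children of $B$, and write $D_j=D_{B_j}$. Let $x_j$ be the projection of $x$ onto the bag $B\cap B_j$, and let $C_j$ be the chunk containing $x_j$. Sum \eqref{eq:avg} over the full chunks of $B_j$ that project into $C_j$. The number of choices for the subtree of $B_j$ is then
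\[
O\Big(\sum_{y\in C_j}\ext_{D_j}(y)/M[D_j]\Big)=O\big(M[B\cap B_j]\cdot\ext_{D_j}(x_j)/M[D_j]\big),
\]
because $C_j$ has at most $2M[B\cap B_j]$ tuples, all of one color. By connectedness, $D_j$ meets $B$ and the other $D_i$ only inside $B\cap B_j$. Hence
\[
\ext_{D_B}(x)=\prod_j\ext_{D_j}(x_j),\qquad M[D_B]=M[B]\prod_j\frac{M[D_j]}{M[B\cap B_j]} .
\]
Multiplying over the children proves \eqref{eq:count}.

Finally, sum \eqref{eq:avg} over the full chunks of the root. With $D=\bigcup\mathcal F$, the total is $O(|\join_\tau(D)|/M[D])$, which is $O(p)$ by \eqref{eq:partial}.

\head{Load.} By Lemma~\ref{lem:bag}(iii), $M[B]\le2\Lplan$ for every bag. So each $\join_\tau(B)$ has $O(p\Lplan)$ tuples by \eqref{eq:partial}, and it is an acyclic join by Lemma~\ref{lem:closure}. Steps 1--4 therefore have load $O(m/p+\Lplan)$ per configuration. In Step 5, a machine receives $\tO(1)$ cells of $O(\Lplan)$ tuples each. The projections of any $u\in\join_\tau(\I)$ select a cell, whose machine reports $u$. Every hyperedge lies in a bag, so only true results are reported. This proves Theorem~\ref{thm:up2}.

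\section{Lower Bounds}

\begin{theorem}\label{thm:low1}
Let $Q$ be acyclic, and let $\gamma$ be as in Lemma~\ref{lem:balance}. If $N_e\ge p\,m^{1-\gamma}$ for all $e\in E$, then $\opt(\Csize(Q))=\Omega(m/p+\Lbot/\log m)$.
\end{theorem}

\begin{theorem}\label{thm:low2}
For every $\beta$-acyclic $Q$, $\opt(\Cout(Q))=\tOm(m/p+\Lplan)$.
\end{theorem}

Both $\Lbot$ and $\Lplan$ are nondecreasing in the sizes that define them, so our upper bounds apply to every member of the respective class. Under their hypotheses, the two theorems thus determine $\opt$ up to polylogarithmic factors.

\subsection{From Counting to Communication}

The next lemma adapts the random sub-instance argument of \cite{kbs16}. Call a set $J$ of results {\em $L$-small} if $|\pi_eJ|\le L$ for all $e\in E$.

\begin{lemma}\label{lem:info}
Let $\mathcal C$ be $\Csize(Q)$ or $\Cout(Q)$, and let $0<L\le m$ and $\eta\ge1$. Suppose that $Q'\in\mathcal C$ has a nonempty result, and that every $L$-small $J\subseteq\join(Q')$ has $|J|\le\eta|\join(Q')|/p$. Then $\opt(\mathcal C)=\Omega(L/(\eta\log m))$.
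\end{lemma}

\begin{proof}
If $p\le4\eta$, this follows from $\opt(\mathcal C)=\Omega(m/p)$. Assume $p>4\eta$, and take an algorithm attaining $b=\opt(\mathcal C)$. Delete each tuple of $Q'$ independently with probability $\alpha=1/(20|E|)$. The query stays in $\mathcal C$, and by Markov's inequality at least half of its results survive with probability at least $0.9$. Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ on this distribution.

In successful runs, a machine has $2^{O(b\log m)}$ possible views, even if every word is tagged with its sender and round. A view determines the set $J$ that the machine reports. A successful run with this view requires all tuples of all the sets $\pi_eJ$ to survive. This has probability at most $(1-\alpha)^{\sum_e|\pi_eJ|}$. By a union bound over views and machines, there is a constant $c$ such that, with probability at least $0.9$, either the run fails or all reported sets are $(cb\log m)$-small.

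Hence some $p$ sets, each $(cb\log m)$-small, cover half of $\join(Q')$. Merge them in batches of $\lceil4\eta\rceil$. There are fewer than $p/(2\eta)$ batches, so one of the merged sets is not $L$-small. This gives $\lceil4\eta\rceil cb\log m>L$.
\end{proof}

\subsection{Acyclic Joins}

We may assume $\Lbot\ge1$. Take $(S,K,w)$ and $s$ attaining \eqref{eq:lbot}, and $b$ from Lemma~\ref{lem:balance}. Put $a=s+(\log\Lbot)\,b$. Give attribute $A$ a domain of $d_A=\lfloor2^{a_A}\rfloor$ values, and let each relation of $Q'$ be the full product of its domains.

For $e\in K$, the relation has at most $2^{s(e)}\Lbot\le N_e$ tuples. For $e\notin K$, it has at most $p\,\Lbot^{1-\gamma}\le p\,m^{1-\gamma}\le N_e$ tuples. So $Q'\in\Csize(Q)$.

The AGM bound \cite{agm13} says that a join of relations $R_i$ has at most $\prod_i|R_i|^{x_i}$ results, provided that the weights $x_i\ge0$ sum to at least 1 on every attribute. Let $J$ be $\Lbot$-small. Apply the bound to the relations $\pi_eJ$ with weights $w_e$, together with the domains with weights $1-\min\{1,w[A]\}$. By \eqref{eq:dual},
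\[
\frac{|J|}{|\join(Q')|}\le\frac{\Lbot^{|w|}}{\prod_A d_A^{\min\{1,w[A]\}}}\le\frac{2^{|V|}}{p}.
\]
Lemma~\ref{lem:info} now gives Theorem~\ref{thm:low1}.

\subsection{$\beta$-Acyclic Joins}

The case $\out=0$ is trivial. Otherwise fix a profile $H$. We prove $\opt(\Cout(Q))=\tOm(\lambda(H))$.

\head{A Random Query.} For $X\in\I$, put $d_X=\lceil\hat H(X)\rceil\le m$ and $q_X=\hat H(X)/d_X\le1$. If $d_X>1$, then $X$ is neither empty nor spanned. It thus has an attribute that lies in none of its proper subsets in $\I$, and $X$ is the smallest member of $\I$ with that attribute. Give one such attribute a domain of $d_X$ values. All remaining attributes get a single value.

Let $\Omega_U$ be the set of all tuples over $U\subseteq V$. For $X\in\I$ we have $|\Omega_X|=\prod_{Y\in\dn X}d_Y$. For each $X\in\I$, {\em mark} each tuple of $\Omega_X$ with probability $q_X$, all independently. The relation of $e$ consists of the tuples of $\Omega_e$ whose projections onto all members of $\dn e$ are marked. Its expected size is $H(e)\le N_e$. The number $Z$ of results has expectation $H[\I]$.

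The pairs in $\Omega_V\times\Omega_V$ that agree exactly on $U$ contribute at most
\[
H[\I]^2\big/H[\{X\in\I\mid X\subseteq U\}]\le H[\I]^2
\]
to $\mathbf E[Z^2]$. By the Paley--Zygmund inequality, $Z\ge H[\I]/2$ with probability at least $2^{-|V|-2}$.

We also need the marks to have no unusually dense part. Let $c$ be a large constant. For nonempty $P\subseteq\I$, write $\dn P=\bigcup_{X\in P}\dn X$, $P^-=\dn P\setminus P$ and $q_P=\prod_{X\in P}q_X$.
\begin{quote}
$(\ast)$ Take any such $P$, any integer $k\ge c\log m$, and any sets $U_Y\subseteq\Omega_Y$ ($Y\in P^-$) of size at most $k/(c\log m)$. Let $W$ be the set of tuples over $\bigcup P$ whose projection onto each $Y\in P^-$ lies in $U_Y$. If $W$ has $k$ tuples whose projections onto each $X\in P$ are distinct and marked, then $k\le6|W|q_P$.
\end{quote}
For fixed $P$, $k$ and $(U_Y)$ with $k>6|W|q_P$, such tuples exist with probability at most $(|W|q_P)^k/k!\le2^{-k}$. For large $c$ there are at most $2^{k/2}$ choices of $(U_Y)$, because $|\Omega_Y|\le m^{|V|}$. Summing over $P$ and $k$, we can make the probability that $(\ast)$ fails an arbitrarily small constant.

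Using Markov's inequality for the relation sizes, we can therefore fix marks for which $(\ast)$ holds, $Z\ge H[\I]/2$, and the relation of each $e$ has $O(N_e)$ tuples.

\head{Trimming.} Cut the relation of each $e$ into $O(1)$ parts of size at most $N_e$, and keep the combination of parts with the most results. This leaves $\Omega(H[\I])$ results.

Suppose the current number $n$ of results exceeds $\out$, so that $n\ge2$. Some relation has no tuple that occurs in more than $(1-\frac1{2|E|})n$ results. Otherwise, more than $n/2\ge1$ results would agree on every hyperedge. Delete a non-dangling tuple from that relation. The number of results drops, but stays at least $n/(2|E|)$. Repeat until it is at most $\out$. As $H[\I]\le\out$, we obtain $Q'\in\Cout(Q)$ with $\Omega(H[\I])$ results.

\head{From a Small Set to a Size Function.} Let $\theta=(1+|V|\log m)^{|\I|}$ and $L=\lambda(H)/(4\theta)$. Let $J\subseteq\join(Q')$ be nonempty and $L$-small. By Lemma~\ref{lem:info}, it suffices to show $|J|=\tO(H[\I]/p)$.

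For $u\in J$ and $X\in\I$, count the tuples of $J$ that agree with $u$ on $X$, and round down to a power of two. Some $J'\subseteq J$ with $|J'|\ge|J|/\theta$ has the same rounded counts $\phi(X)$ throughout. Define the size function $H_J(X)=\phi(\emptyset)/\phi(X)$, and put $U_X=\pi_XJ'$. Then:
\begin{itemize}
\item[(a)] For $Y\subseteq X$, each tuple of $U_Y$ has at most $2H_J(X)/H_J(Y)$ extensions in $U_X$. By \eqref{eq:tree}, the join of the $U_X$ over any ideal $D$ has $O(H_J[D])$ results.
\item[(b)] Each tuple of $U_X$ has at most $2\phi(X)\le2\theta|J'|/H_J(X)$ extensions in $J'$. Thus $H_J(X)\le2\theta|U_X|\le2\theta L<\lambda(H)$.
\end{itemize}

Let $\Delta=4c\theta|\I|\log m$. Sort the values of $H_J$, and start a new block wherever two consecutive values differ by a factor greater than $\Delta$. Let $M(X)$ be the least value in the block of $H_J(X)$. Then $M$ is a size function with $M\le H_J\le\Delta^{|\I|}M$. In particular, $H_J[D]=\tO(M[D])$ for every ideal $D$. Moreover, $M(Y)<M(X)$ implies $H_J(Y)<M(X)/\Delta$.

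\head{Plateaus.} Connect two members of $\I$ if one contains the other and they have the same $M$-value. Call the connected components {\em plateaus}. We claim that every plateau $P$ whose value $v$ exceeds 1 satisfies
\begin{equation}\label{eq:plateau}
M[P]=\tO(H[P]).
\end{equation}

The members of $P^-$ have $M$-value below $v$, so $P^-$ is an ideal. Pick tuples of $J'$ greedily, each time discarding those that agree with the picked tuple on some $X\in P$. By (b), we can pick $k=\lceil v/(2\theta|\I|)\rceil$ tuples. Their projections onto each $X\in P$ are distinct and marked. Since $v>\Delta$, we have $k\ge c\log m$. For $Y\in P^-$ we have $|U_Y|\le2H_J(Y)<2v/\Delta\le k/(c\log m)$. So $(\ast)$ applies.

By (a), $|W|=\tO(M[P^-])\cdot\prod_{X\in P}d_X$. Hence
\[
v=\tO(k)=\tO(|W|q_P)=\tO(M[P^-]\cdot H[P]).
\]
To obtain \eqref{eq:plateau}, it remains to check that $M[P^-]\,M[P]=M[\dn P]$ equals $v$. Take a hyperedge tree on $P$. As $P$ is connected, every link separates two members of $P$ one of which contains the other. The smaller one lies in both ends of the link, so the intersection of the two ends has $M$-value $v$. Equation \eqref{eq:tree} now gives $M[\dn P]=v$.

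\head{Completing the Proof.} By (b), all values of $M$ are below $\lambda(H)$, so $M$ is not a plan for $H$. Thus some $M$-closed ideal $D$ has $M[D]<H[D]/p$. This $D$ is a union of plateaus. It contains $\emptyset$, and hence every member with value 1. Applying (a) to $\I$, and \eqref{eq:plateau} to the plateaus outside $D$, we get
\[
|J|\le\theta|J'|=\tO(M[\I])=\tO\big(M[D]\cdot H[\I\setminus D]\big)=\tO(H[\I]/p).
\]
This proves Theorem~\ref{thm:low2}.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:balance}}

Call $e\cap S$ the {\em trace} of $e$. A hyperedge tree of $G$ is also one for the traces. A trace contained in another is contained in its neighbor on the path between them, and can be contracted into that neighbor. So the distinct maximal traces have a hyperedge tree. By (B1), each of them is the trace only of members of $K$ or only of non-members, and every member of $K$ has a maximal trace.

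Process the maximal traces top-down, giving each attribute a positive weight when it first appears. We make the total weight of a trace equal to 1 if it comes from $K$, and less than 1 otherwise. This is clearly possible at the root. At any other node, the attributes already weighted form a proper subset of the parent, so their total is below 1. The node is not contained in its parent, so it has a new attribute, and the requirement can be met.

All attributes of $S$ receive positive weight, so a non-maximal trace has weight below 1. Since $G$ has finitely many pairs $(S,K)$, one $\gamma$ works for all of them.

\section{Proof of Lemma~\ref{lem:compare}}

Every hyperedge lies on a signature path, because $F$ contains all leaves \cite{t22}. Taking $k=1$ thus gives $m/p=O(\Lcec)$.

Take $(S,K,w)$ and $s$ attaining \eqref{eq:lbot}. Let $\xi_e=\max\{0,\log(N_e/\Lbot)\}$. For $f\in F$, let $c_f$ be the largest $\xi_e$ on the signature path of $f$. It suffices to show $\sum_fc_f\ge\log p$. Indeed, the maximizers of the $k$ paths with $c_f>0$ then have sizes whose product is at least $p\,\Lbot^k$.

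Put $t=(\log p)/\gamma$ and $a=s+tb$. Then $a(e)\le t+\xi_e$ for $e\in K$, and $a(e)\le\log p+(1-\gamma)t=t$ for $e\notin K$.

For each $f\in F$, start with budget $c_f$ and visit the attributes of $f$ from the highest summit to the lowest. On attribute $A$, spend $a_A$ or the remaining budget, whichever is less. Let $z_A$ be the largest amount that any $f$ spends on $A$. Then $0\le z\le a$ and $z(V)\le\sum_fc_f$.

We show top-down that $(a-z)(e)\le t$ for all $e$. If $e$ is on the signature path of $f$, the attributes of $e\cap f$ come first in the order used for $f$. So either $z(e)\ge c_f\ge\xi_e$, which suffices, or $z=a$ on $e\cap f$. Suppose the latter holds for all such $f$. If $e\in F$, then $(a-z)(e)=0$.

If $e\notin F$, consider an attribute of $e$ that its parent lacks. Since $e$ was not selected, the attribute lies in a descendant of $e$ in $F$. By connectedness, it also lies in the first node of $F$ on the way down to that descendant, and $e$ is on that node's signature path. So $a-z$ vanishes on the attribute. Hence $(a-z)(e)$ is at most the value at the parent, which is at most $t$.

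Finally, by \eqref{eq:dual},
\[
t|w|\ge\sum_ew_e\,(a-z)(e)\ge\sum_A\min\{1,w[A]\}(a_A-z_A)\ge\log p+t|w|-z(V).
\]
Thus $\sum_fc_f\ge z(V)\ge\log p$.

\section{Proof of Lemma~\ref{lem:closure}}

Suppose that $X_1,A_1,\dots,X_k,A_k$ is a $\beta$-cycle in $\I$. The definition of a $\beta$-cycle is symmetric in attributes and hyperedges, so the dual hypergraph of $G$ is $\beta$-acyclic. Hence there is a tree on $A_1,\dots,A_k$ in which the attributes of each $e\in E$ are connected. The same then holds for every intersection of hyperedges. As $X_{i+1}$ contains exactly $A_i$ and $A_{i+1}$ among these attributes, the two are adjacent for every $i$. This is a cycle in a tree, a contradiction.

\section{Proof of Lemma~\ref{lem:star}}

Here $\I$ consists of $\emptyset$, the hyperedges, and the singletons $\{A_i\}$, which we write as $A_i$. Only $e_0$ is spanned. We call the pair $A_i,e_i$ the $i$-th {\em arm}. Let $L$ be the right side of \eqref{eq:star}, so that $N/p\le L\le N$.

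\head{Upper Bound.} Given a profile $H$, let $n=H(e_0)$ and $d_i=H(e_i)/H(A_i)\ge1$. Then $n\prod_id_i\le yN$. Call arm $i$ {\em heavy} if $nd_i>pL$, and let $j$ be the number of heavy arms. If $j\ge1$, then $yN>(pL)^j/N^{j-1}$, that is, $L<Ny^{1/j}/p$. By the definition of $L$, this forces $L\ge N/p^{1/j}$. So $(N/L)^j\le p$ in all cases.

Let $d$ be the largest $d_i$ of a non-heavy arm, or 1 if there is none. Then $nd\le pL$. Define
\[
M(e_0)=\max\{1,L/d\},\quad M(A_i)=\min\{M(e_0),\max\{1,L/d_i\}\},\quad M(e_i)=L .
\]
Let $D$ be an $M$-closed ideal. If $e_0\notin D$, then each $A_i\in D$ has $M(A_i)<M(e_0)$. Its arm is therefore heavy, with $M(A_i)\ge L/d_i$, and contributes a factor of at most $N/L$ to $H[D]/M[D]$. So the ratio is at most $(N/L)^j\le p$.

If $e_0\in D$, the ratio is at most $n\min\{1,d/L\}\prod_i\max\{1,d_i/L\}$. This equals $nd/L$ times the product of $d_i/L$ over the arms with $d_i>L$, excluding the arm that defines $d$. If there is no such arm, it is at most $p$. Otherwise it is at most $yN/L^2\le p^{k+1}/N\le p$. So $M$ is a plan, and $\lambda(H)\le L$.

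\head{Lower Bound.} We use Lemma~\ref{lem:bag}(iii), whose proof below is independent of this one. For $j=1$, let $H(e_1)=N$ and $H=1$ elsewhere. Applying \eqref{eq:plan} to $B(e_1)$ gives $M(e_1)\ge N/p$ for every plan $M$.

For $j\ge2$, let $d=\min\{y^{1/j},p^{1-1/j}\}$, so that the $j$-th term of \eqref{eq:star} is $Nd/p$. Set $H(e_0)=N$. For $i\le j$, set $H(e_i)=N$ and $H(A_i)=N/d$. Set $H=1$ elsewhere. This is a profile, because $d^j\le y$ and $d^j\le N^{j-1}$.

Let $M$ be a plan. If $M(A_i)=M(e_0)$ for some $i\le j$, then $e_0\in B(e_i)$, and so $Nd\le H[B(e_i)]\le pM(e_i)$. Otherwise, $B(e_1)\cup\dots\cup B(e_j)$ omits $e_0$, and its members outside the first $j$ arms have $H=M=1$. Then \eqref{eq:plan} gives $N^j\le p\prod_{i\le j}M(e_i)$, so some $M(e_i)$ is at least $N/p^{1/j}\ge Nd/p$.

\section{Proof of Lemma~\ref{lem:bag}}

Form a digraph on $\I$ with an arc from each member to each of its subsets. Then add, one at a time, the arcs $Y\to X$ with $Y\subsetneq X$ and $M(Y)=M(X)$. At each stage, let $B(Z)$ be the set reachable from $Z$, and call these sets the bags. The final ones are the bags of the lemma. Note that $M$ never increases along an arc. We show that (i)--(iii) hold at every stage.

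Initially $B(Z)=\dn Z$, and (ii) and (iii) are immediate. Suppose $\dn X_1,Y_1,\dots,\dn X_k,Y_k$ is a $\beta$-cycle. By Lemma~\ref{lem:closure}, there is a hyperedge tree on $X_1,\dots,X_k$. The nodes containing $Y_i$ are connected, and they are exactly $X_i$ and $X_{i+1}$. So the tree has a cycle, which is impossible.

Now add an arc $Y\to X$. Let $C$ be the old bag $B(X)$, which contains $Y$. Every old bag $B$ containing $Y$ becomes $B\cup C$; call such bags {\em grown}. The other bags do not change.

\head{Property (iii).} Let $Y\in B(Z)$. By (ii), $B(Z)\cap C$ is an old bag $B(Z')$. Since $X$ reaches $Z'$ and $Z'$ reaches $Y$, we have $M(Z')=M(X)$. Thus $M[B(Z)\cup C]=M(Z)M(X)/M(Z')=M(Z)$.

\head{Property (ii).} If neither of two old bags $B,B'$ contains $Y$, their intersection is an unchanged bag. If both do, the new intersection $(B\cap B')\cup C$ is the grown form of $B\cap B'$. Suppose $Y\in B\setminus B'$. Then one of $B\cap B'$ and $C\cap B'$ contains the other. Otherwise, an element of each difference, together with $Y$, would give an old $\beta$-cycle on $B,B',C$. So $(B\cup C)\cap B'$ is an old bag that omits $Y$, and is therefore still a bag.

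\head{Property (i).} Suppose the new bags have a $\beta$-cycle. If it has no grown bag, or none of its vertices lies in $C$, then it is also a $\beta$-cycle of the old bags. Otherwise, some vertex $v$ of the cycle lies in $C$, and hence in all grown bags. So one or two bags of the cycle are grown.

If two are grown, then $v$ is the only vertex of the cycle in $C$, because two bags of a $\beta$-cycle share at most one of its vertices. Replacing $v$ by $Y$ gives an old $\beta$-cycle.

If only $B\cup C$ is grown, consider the two vertices of the cycle that it contains. If both lie in $B$, or both lie in $C$, substitute that old bag for $B\cup C$. Otherwise one lies in $B\setminus C$ and the other in $C\setminus B$, and we substitute the sequence $B,Y,C$. Either way we obtain an old $\beta$-cycle, a contradiction.

\section{Proof of Lemma~\ref{lem:weight}}

Root a hyperedge tree of $G$. Let $S_e$ be the intersection of $e$ with its parent, or $\emptyset$ at the root. For a function $g$ on $R(e)$ and a set $X\subseteq e$, let $g^X(x)$ be the sum of $g$ over the extensions of $x$. When a function is applied to a tuple with extra attributes, the tuple is projected first.

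\head{Bottom-Up Pass.} For $t\in R(e)$, with $f$ ranging over the children of $e$, define
\[
c_e(t)=\prod_fc_f^{S_f}(t),\qquad
\nu_e(t)=\frac1{N_e}+\sum_f\frac{\nu_f^{S_f}(t)}{|\{t'\in R(e)\mid t'[S_f]=t[S_f]\}|}.
\]
The number $c_e(t)$ counts the extensions of $t$ to the subtree of $e$. The function $\nu_e$ has total at most $|E|$, and $\nu_e^{S_f}\ge\nu_f^{S_f}$ for each child $f$. Put
\[
k_e(t)=\frac12\left(\frac{c_e(t)}{c_e^{S_e}(t)}+\frac{\nu_e(t)}{\nu_e^{S_e}(t)}\right),
\]
so that $k_e^{S_e}=1$. The first terms telescope over the tree. Hence every result $u$ satisfies
\begin{equation}\label{eq:kernel}
\prod_{e\in E}k_e(u)\ge2^{-|E|}/\out .
\end{equation}

\head{Top-Down Pass.} Set $\mu_\emptyset=1$ and visit the hyperedges top-down. When we reach $e$, the members of $\dn e$ that already have weights are exactly those of $\dn S_e$, by connectedness. Let $g_e(t)=\mu_{S_e}(t)\,k_e(t)$. For the remaining $X\in\dn e$, in increasing order of inclusion, define
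\[
\mu_X(x)=g_e^X(x)+\sigma_X(x).
\]
Here $\sigma_X=0$ unless $X$ is spanned. For spanned $X$, write $H_x(Y)=1/\mu_Y(x)$ and set $\sigma_X(x)=1/H_x[\dn X\setminus\{X\}]$.

The two passes take $O(1)$ aggregations and lookups. They use constantly many layers of sums, products and quotients of positive numbers. Floating-point numbers of $O(\log m)$ bits therefore give all weights within a constant factor, which is enough for the lemma.

\head{Part (i).} We use induction in the order of definition. Let $\mu_X$ be defined at $e$, and let $Y\subsetneq X$. Over the extensions of $y\in R(Y)$, the term $g_e^X$ sums to $g_e^Y(y)$. If $Y\not\subseteq S_e$, this is at most $\mu_Y(y)$. If $Y\subseteq S_e$, it is the total $\mu_{S_e}$-weight of the extensions of $y$, which is $O(\mu_Y(y))$ by induction.

For spanned $X$, take a hyperedge tree on $\dn X\setminus\{X\}$ rooted at $Y$. By \eqref{eq:tree},
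\[
\sigma_X(x)=\mu_Y(x)\prod_i\mu_{X_i}(x)/\mu_{S_i}(x),
\]
where $X_i$ ranges over the non-root nodes and $S_i$ is the intersection of $X_i$ with its parent. Since $X$ is spanned, $x$ is determined by its projections onto the nodes. Sum over these projections from the leaves upward. By induction, each non-root node contributes a factor $O(1)$. The total over the extensions of $y$ is thus $O(\mu_Y(y))$.

\head{Part (ii).} We first show top-down that $\mu_X=\Omega(\nu_e^X)$ for all $X\in\dn e$. For $X\subseteq S_e$, this follows from the statement for the parent, or at the root from $\nu_e^\emptyset\le|E|$. The case $X=S_e$ then gives $g_e=\Omega(\nu_e)$, which covers the other $X$. In particular, $\mu_e=\Omega(1/N_e)$.

Fix a result $u$, and let $H_u(X)=1/\mu_X(u)$. Then $H_u(\emptyset)=1$, and $H_u$ meets every other requirement on a profile up to a constant factor:
\begin{itemize}
\item $H_u(Y)=O(H_u(X))$ for $Y\subseteq X$, by part (i);
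\item $H_u(e)=O(N_e)$, as just shown;
\item $H_u[\I]=\prod_e\mu_{S_e}(u)/\mu_e(u)=O(\out)$, by \eqref{eq:tree}, \eqref{eq:kernel} and $\mu_e\ge g_e$ (an equality when $e=S_e$);
\item $\hat H_u(X)=\sigma_X(u)/\mu_X(u)\le1$ for spanned $X$.
\end{itemize}

Hoffman's theorem \cite{h52} states that, if a linear system $\mathbf Az\le\mathbf b$ is feasible, then the distance from any point to its solution set is at most a constant, depending only on $\mathbf A$, times the largest violation at that point. The logarithms of the profiles are the solutions of such a system. Its matrix depends only on $G$, and it is feasible because $H\equiv1$ is a profile. The point $\log H_u$ violates each constraint by $O(1)$. Hence some profile is within a constant factor of $H_u$.

\end{document}
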